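# Exact $k$-Support Matrix Pursuit in the Time of One Proximal Step, or Less

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of least squares problems regularized by the $k$-support matrix norm. Lai et al. showed that one proximal step on a $d\times n$ matrix takes $O((nd+k)\log(nd))$ time, and later work reduced this to $O(nd)$. We extend these bounds from one step to the whole problem, for dictionaries of any fixed dimension $m$. There are two results. First, an exact minimizer can be computed deterministically in $O(nd+d\log\log d)$ time for every $k$. Second, when $k$ is small, most of the $nd$ entries need never be examined. The expected time is then nearly linear in $n+d+k$ for $m\le3$, and it is truly subquadratic for every fixed $m$ when $n=d$ and $k=O(n)$. Neither result assumes general position or good conditioning. We also show that the second result cannot be extended to growing $m$ unless the Strong Exponential Time Hypothesis fails.

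**Keywords:** $k$-support norm, proximity operator, parametric search, range searching, sparse coding.

## 1 Introduction

Our subject is the $k$-support matrix pursuit problem of Lai et al. [11]:

$$\min_{W\in\mathbb R^{d\times n}}\ \frac\lambda2\big(\|W\|_k^{sp}\big)^2+\frac12\|A-BW\|_F^2, \tag{1}$$

where $\lambda>0$, $k\in\{1,\dots,nd\}$, the samples $a_1,\dots,a_n\in\mathbb R^m$ are the columns of $A$, and the atoms $b_1,\dots,b_d\in\mathbb R^m$ are the columns of $B$. The regularizer is the $k$-support norm [3] of the $nd$ entries of $W$.

With $A=B$, problem (1) learns an affinity matrix for subspace segmentation. With an over-complete $B$, it is a sparse coding problem. Its simplest instance is the *proximity operator* at $v\in\mathbb R^N$,

$$\min_w\ \frac\beta2\|w-v\|^2+\frac12\big(\|w\|_k^{sp}\big)^2, \tag{2}$$

which is the case $m=d=1$, $n=N$, $B=1$, $A=v^T$, $\lambda=1/\beta$. Earlier exact algorithms for this norm concentrate on (2), and first-order methods for (1) call them with $N=nd$ in every iteration. Table 1 compares the bounds.

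**Table 1.** Exact algorithms. Here $m$ is fixed, $\gamma=1-1/(\lfloor m/2\rfloor+1)$, and $\tilde O$ hides powers of $\log d$.

| Method | Solves | Time |
|---|---|---|
| Argyriou et al. [3] | one proximal step | $O(nd(k+\log nd))$ |
| Lai et al. [11] | one proximal step | $O((nd+k)\log nd)$ |
| Beck and Refael [5] | one proximal step | $O(nd)$ expected |
| Theorem 1(a) | all of (1) | $O(nd+d\log\log d)$ |
| Theorem 1(b), $m\le3$ | all of (1) | $\tilde O(n+d+k)$ expected |
| Theorem 1(b), $m\ge4$ | all of (1) | $\tilde O(((nd)^\gamma+d)d^\varepsilon+n+k)$ expected |

Algorithms for the proximity operator first relied on sorting [3,10,11,15]. Beck and Refael [5] removed the sort by a randomized root search, and the standard median technique [6] makes such a search deterministic. This is optimal for (2). However, it bounds the cost of only one iteration for (1).

First-order methods can converge linearly on closely related perspective relaxations [12]. However, they return approximations at a data-dependent rate. For $n=1$ and a dictionary of rank $m$, Yi and Li [21] show that some minimizer has at most $k+m-1$ nonzero entries. Their algorithm for finding it takes an exact minimizer as input.

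Exact methods for block-structured programs are the closest to ours. Megiddo and Tamir [18] solve separable quadratic programs in linear time when the block size and the number of linking constraints are fixed. In (1), either the blocks are columns of unbounded length, or they are single entries linked by $nm+1$ constraints. Cslovjecsek et al. [9] obtain near-linear time for block-structured linear programs. However, their method processes every variable, with a polylogarithmic overhead.

The contributions of this paper are as follows.

1) For fixed $m$, we solve (1) exactly in $O(nd+d\log\log d)$ time. This is asymptotically below the bound of [11] for a single proximal step. It equals the optimal cost of that step once $n\ge\log\log d$, and for $m=d=1$ it recovers the known linear bound for (2).

2) We reduce (1) to $\tilde O(n)$ half-space reporting queries on the dictionary, with $\tilde O(n+k)$ further work. To our knowledge, this gives the first exact algorithm for (1) that runs in $o(nd)$ time.

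## 2 Exact $k$-Support Matrix Pursuit

### 2.1 Problem Definition and Optimization Overview

We use the variational form of the norm [15], with $0/0=0$ and $x/0=\infty$ for $x>0$:

$$\big(\|W\|_k^{sp}\big)^2=\min\Big\{\sum_{i,j}\frac{w_{ij}^2}{\theta_{ij}}\ :\ 0\le\theta_{ij}\le1,\ \sum_{i,j}\theta_{ij}\le k\Big\}. \tag{3}$$

Time is measured in arithmetic operations and comparisons on reals. The output is the list of nonzero entries of a minimizer. We write $\ell=\log_2(4d)$, and hidden constants depend only on $m$ and, where it appears, $\varepsilon$.

A *$(\Pi,\rho)$ reporting structure*, with $\Pi\ge d$ and $\rho\ge1$, preprocesses at most $2d$ points of $\mathbb R^m$ in expected time $O(\Pi)$. It then lists the $K$ points in any open half-space in time $O(\rho+K)$.

**Theorem 1.** *Fix $m\ge1$. There is a constant $c=O(m)$ such that an exact minimizer of (1) can be computed, for all $A,B,\lambda,k$,*

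*(a) deterministically, in time $O(nd+d\log\ell)$;*

*(b) by a Las Vegas algorithm, in expected time $O(\Pi\ell+(n\rho+k)\ell^c)$, given any $(\Pi,\rho)$ reporting structure. In particular, the expected time is*

$$O\big((n+d+k)\ell^c\big)\ \text{ if } m\le3,\qquad O\big(((nd)^\gamma+d)\,d^\varepsilon+(n+k)\ell^c\big)\ \text{ if } m\ge4,$$

*where $\gamma=1-1/(\lfloor m/2\rfloor+1)$ and $\varepsilon>0$ is arbitrary.*

The theorem also applies when $B$ has more rows but rank $m$. One first passes to an orthonormal basis of the range of $B$, which takes $m$ square roots and time linear in the input size.

We work in the dual, where the columns share only one threshold $\tau$. For a sample $a$ and $\theta\in[0,1]^d$, let

$$q_\theta(y,t)=\lambda\|y-a\|^2+\sum_{i=1}^d\theta_i\big((b_i\cdot y)^2-t\big).$$

We call $|\theta|=\sum_i\theta_i$ the *mass* of $\theta$, and write $q_S$ when $\theta$ is the indicator of a set $S$. For an integer *cap* $\kappa\in[1,d]$, define

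$$f^\kappa(y,t)=\max_{|S|\le\kappa}q_S(y,t),\qquad h^\kappa(t)=\min_y f^\kappa(y,t),\qquad z^\kappa(t)=-(h^\kappa)'_+(t), \tag{4}$$

where $(\cdot)'_+$ is the right derivative. The function $f^\kappa$ is convex, and strongly convex in $y$. Hence $h^\kappa$ is finite and convex, and $z^\kappa$ is nonincreasing and right-continuous.

We omit the superscript when $\kappa=d$, and add a subscript $j$ when $a=a_j$. We define $f^{\mathcal S}$ and $h^{\mathcal S}$ as in (4), with the maximum taken over a family $\mathcal S$ of sets.

Given caps $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_n)$, put

$$Z^{\boldsymbol\kappa}(\tau)=\sum_j z_j^{\kappa_j}(\tau^2),\qquad \tau^{\boldsymbol\kappa}=\min\{\tau\ge0:Z^{\boldsymbol\kappa}(\tau)\le k\}. \tag{5}$$

The minimum exists because $h^\kappa(t)=0$ for $t\ge\max_i(b_i\cdot a)^2$.

One may read $z_j(\tau^2)$ as the part of the budget $k$ that column $j$ requests at threshold $\tau$. A cap limits this request, and with it the work spent on the column. We call column $j$ *saturated* at $\tau$ if $z_j^{\kappa_j}(\tau^2)=\kappa_j<d$. Algorithm 1 raises the caps until no column is saturated.

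**Algorithm 1.** Exact matrix pursuit

```
Input: A, B, λ, k.
Initialize: preprocess B (Section 2.4);
            set every κ_j = d in variant (a), or every κ_j = 1 in variant (b).
Repeat
    Compute the threshold τ of (5) by Algorithm 3.
    For every column j saturated at τ, set κ_j = min(2κ_j, d).
Until no column was saturated.
Recover y_j and θ_j for every j (Lemma 5).
Output: the nonzero values w_ij = θ_ij (b_i · y_j)/λ.
```

**Justification.** The next three lemmas support Algorithm 1. All proofs are in the supplementary material.

**Lemma 1.** *Let $\tau\ge0$, $y_j\in\mathbb R^m$ and $\theta_j=(\theta_{ij})_i\in[0,1]^d$ satisfy:*

*(i) $\theta_{ij}=1$ if $|b_i\cdot y_j|>\tau$, and $\theta_{ij}=0$ if $|b_i\cdot y_j|<\tau$;*

*(ii) $\sum_j|\theta_j|\le k$, with equality if $\tau>0$;*

*(iii) $\lambda(a_j-y_j)=\sum_i\theta_{ij}(b_i\cdot y_j)b_i$ for all $j$.*

*Then $w_{ij}=\theta_{ij}(b_i\cdot y_j)/\lambda$ defines a minimizer of (1).*

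**Lemma 2.** *We have $z^\kappa(t)=\min\{\kappa,z(t)\}$. If $z(t)\le\kappa$, then $h^\kappa(t)=h(t)$.*

**Lemma 3.** *The loop of Algorithm 1 runs once in variant (a). In variant (b) it runs at most $\ell$ times, and $\sum_j\kappa_j\le n+k\ell$ throughout. On exit, $h_j^{\kappa_j}(\tau^2)=h_j(\tau^2)$ for every $j$.*

### 2.2 Parametric Procedure to Solve One Column

Each column must be solved before $\tau$ is known. We use parametric search [16], in the recursive form of Norton, Plotkin and Tardos [19]. We adapt it to quadratic pieces and let it carry a certificate of bounded size, from which $W$ can be recovered even when many atoms are tied.

A *probing algorithm* is a deterministic algorithm that accesses a hidden point $\xi$ only through *probes*. A probe takes one step and returns the sign, possibly zero, of a chosen affine function at $\xi$.

Such an algorithm can also be run *just beyond $\xi$ in a direction $e$*. To do so, replace every zero answer by the sign of the slope of the probed function along $e$. By induction on the finitely many probes, these are the true answers at $\xi+\delta e$ for all small $\delta>0$. A single output is therefore valid at all these points.

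An *evaluator* for the cap $\kappa$ is a probing algorithm with hidden point $(\tau,y)$, $\tau>0$. It returns a description of a set $S$ such that

$$|S|\le\kappa,\qquad q_S(y,\tau^2)=f^\kappa(y,\tau^2).$$

It also returns $|S|$ and $\sum_{i\in S}b_ib_i^T$, which determine the polynomial $q_S$.

Let $E$ be an $r\times m$ matrix of rank $r$. The procedure Solve$(E)$ has hidden point $(\tau,x)\in(0,\infty)\times\mathbb R^r$. It returns an affine map $\eta$, a polynomial $p$ of degree at most two, and a family $\mathcal S$ of sets produced by the evaluator, such that

$$\eta(\tau,x)=y^*:=\arg\min_{Ey=x}f^\kappa(y,\tau^2),\qquad p(\tau,x)=f^\kappa(y^*,\tau^2)=\min_{Ey=x}f^{\mathcal S}(y,\tau^2). \tag{6}$$

**Algorithm 2.** Solve$(E)$

```
1. Simulate the evaluator at (τ, y*). On each probe α(τ) + g·y:
2.     If g = Eᵀν for some ν, answer with the sign of α(τ) + ν·x.
3.     Else let E' be E with the row gᵀ appended. Run Solve(E') just beyond
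       (τ, x, s) = (τ, x, −α(τ)), once with s increasing and once with s
       decreasing. Call the outputs (η₊, p₊, 𝒮₊) and (η₋, p₋, 𝒮₋).
4.         Probe D₊ and D₋, where D± = (∂p±/∂s)(τ, x, −α(τ)).
5.         If D₊ < 0, answer "positive". Else if D₋ > 0, answer "negative".
6.         Else return η₊ and p₊ with s = −α(τ) substituted, and 𝒮₊ ∪ 𝒮₋.
7. When the evaluator outputs S, return the minimizer and the minimum
   of q_S(·, τ²) on {Ey = x}, as functions of (τ, x), and the family {S}.
```

**Lemma 4.** *Suppose that the evaluator uses at most $Q\ge1$ probes and time $T\ge1$. Then Solve$(E)$ satisfies (6) with $|\mathcal S|\le2^{m-r}$. It uses $O(Q^{m-r+1})$ probes and $O(Q^{m-r}T)$ time.*

We call the case $r=0$ the *column solver*. Its hidden point is $\tau$ alone. A run just above $\tau_0\ge0$ returns a polynomial $p$ with

$$z^\kappa(\tau_0^2)=\lim_{\tau\downarrow\tau_0}\frac{-p'(\tau)}{2\tau}. \tag{7}$$

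### 2.3 Weighted Median Procedure to Find the Threshold

Suppose that the evaluator of column $j$ uses at most $Q$ probes and $O(T_j)$ time, where $T_j\ge1$ is known. We run all column solvers together on an open interval $(lo,hi)$. A probe is answered as soon as its sign is constant on the interval. Each solver then reaches one of two states.

- **Case 1.** It has *finished*. Its polynomial $p_j(\tau)$ equals $h_j^{\kappa_j}(\tau^2)$ on the whole interval.
- **Case 2.** It is *waiting* on a probe whose unique root lies in the interval.

Algorithm 3 adds up the finished polynomials and tests a weighted median of the roots. This pattern goes back to prune-and-search for knapsack problems [22], and Condat [8] uses it for the $\ell_{1,\infty}$ ball.

**Algorithm 3.** Search for the threshold

```
Initialize: lo = 0, hi = ∞, p = 0. Start all column solvers.
Loop
    Advance each unfinished solver until it finishes or waits.
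    Add the polynomials of the newly finished solvers to p.
    If no solver is waiting, leave the loop.
    Let τ₀ be a weighted median of the waiting roots, with weights T_j.
    Compute Z(τ₀): the finished columns contribute −p'(τ₀)/(2τ₀), and each
        waiting column contributes (7), found by a fresh run just above τ₀.
    If Z(τ₀) ≤ k, set hi = τ₀. Otherwise set lo = τ₀.
End Loop
Output: inf{τ in (lo, hi) : p'(τ) + 2kτ ≥ 0}, or hi if this set is empty.
```

**Lemma 5.** *Algorithm 3 computes $\tau=\tau^{\boldsymbol\kappa}$ in time $O(Q^{2m+1}\sum_jT_j)$. If $h_j^{\kappa_j}(\tau^2)=h_j(\tau^2)$ for all $j$, then vectors $y_j,\theta_j$ satisfying Lemma 1 can be found within the same time. Each $\theta_j$ is given as a convex combination of indicators of at most $2^{m+1}$ sets produced by its evaluator.*

### 2.4 Evaluators from a Shared Dictionary

An evaluator that inspects every atom would give $nd$ times a power of $\ell$. Since all columns use the same dictionary, preprocessing can do better. The combination of range searching with parametric search follows Matoušek's work on linear optimization queries [14]. We use three published results, each in fixed dimension.

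**Fact 1** (multidimensional search [17]). The signs of $N$ affine functions at a hidden point can be determined with $O(\log 2N)$ probes in $O(N)$ time.

**Fact 2** (partition theorem [13]). Let $D\ge2$ and $2\le s<N$. Any $N$ points of $\mathbb R^D$ can be split into classes of size in $[s,2s)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((N/s)^{1-1/D})$ of the simplices. To cross a simplex means to meet it without containing it. For bounded $N/s$, the construction takes deterministic time $O(N)$.

**Fact 3** (half-space reporting). For $N$ points of $\mathbb R^m$, the $K$ points in a query half-space can be listed:

- for $m\le3$, in $O(\log N+K)$ time after $O(N\log N)$ expected preprocessing [1];
- for $m\ge4$, $\mu=\lfloor m/2\rfloor$ and any $\sigma\in[N,N^\mu]$, in $O(N\sigma^{-1/\mu}\log N+K)$ time after $O(\sigma^{1+\varepsilon})$ preprocessing [2].

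As usual, in Fact 3 repeated points are merged beforehand, and an open half-space is treated as a closed one with an infinitesimally shifted boundary.

For variant (a), we build only $O(\log\ell)$ levels of a partition tree. This is enough to cancel the factor $Q^{2m+1}$ in Lemma 5.

**Lemma 6.** *After deterministic preprocessing in $O(d\log\ell)$ time, there is an evaluator for $\kappa=d$ with $Q=O(\ell^2)$ and $T=O(\ell^{O(1)}+d/\ell^{4m+2})$. Its output set can be listed in $O(d)$ time.*

For variant (b), the difficulty is that a reporting structure needs an explicit query, while $y$ is hidden. We query it at the generators of a cone built from the earlier probes. A hierarchy of random samples, a device familiar from range reporting [7], keeps the answers short.

**Lemma 7.** *Given a $(\Pi,\rho)$ reporting structure, randomized preprocessing in expected time $O(\Pi\ell)$ yields evaluators for all caps. They are always correct, list their output sets, and use $Q=O(\ell^4)$ probes. With probability at least $1-1/d$, their time is $O((\rho+\kappa)\ell^{O(m)})$ for all caps and all hidden points simultaneously. Otherwise it exceeds this bound by a factor of at most $O(d)$.*

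## 3 Applications of Exact Matrix Pursuit

### 3.1 Subspace Segmentation and Semi-supervised Learning

For both tasks, the affinity matrix of [11] is obtained from (1) with $A=B$, so $d=n$. For data of fixed dimension, Theorem 1(a) computes it exactly in $O(n^2)$ time for every $k$.

If $k=O(n)$, Theorem 1(b) takes $\tilde O(n)$ expected time for $m\le3$. For larger $m$ it takes $O(n^{2-2/(\lfloor m/2\rfloor+1)+\varepsilon})$ expected time, which is less than the time needed to write down one gradient.

### 3.2 Collaborative Sparse Coding

Here [11] solves one instance of (1) for each of $M$ image regions, with $n$ descriptors in total and a common dictionary. Our preprocessing depends only on $B$, so it is done once. All regions are then coded exactly in time $O(nd+d\log\ell)$, or in expected time $O(\Pi\ell+(n\rho+Mk)\ell^c)$.

## 4 Limits on Algorithmic Complexity

**Proposition 1.** *For all $m,n,d$ and $k\le nd$, there is an instance of (1) in which every minimizer has at least $k$ nonzero entries.*

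Reading the input and writing the output therefore take $\Omega(n+d+k)$ time. Hence Theorem 1(a) is optimal when $k=\Theta(nd)$ and $n\ge\log\ell$. For $m\le3$, Theorem 1(b) is optimal up to powers of $\log d$ for all $n,d,k$.

In higher dimensions, (1) contains the bichromatic closest pair problem.

**Proposition 2.** *Let $n$ red and $n$ blue points of $\mathbb Z^{m-1}$ have squared norms at most an integer $M\ge3$. In $O(mn)$ operations one can construct an instance of (1) with $d=n$, $k=1$ and integer data of magnitude $O(M^8)$, such that every minimizer is nonzero and each of its nonzero entries indexes a closest red–blue pair.*

Saha, Xu and Ye [20] prove that, under the Strong Exponential Time Hypothesis, bichromatic closest pair needs $n^{2-o(1)}$ time in every efficiently constructible dimension $\omega(1)$. By Proposition 2, the same holds in their model for finding the support of a minimizer of (1). Under that hypothesis, the polynomial saving in Theorem 1(b) cannot persist when $m$ grows with $n$.

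## 5 Conclusions and Future Work

For dictionaries of fixed dimension, the whole $k$-support matrix pursuit problem can be solved exactly at essentially the cost of one proximal step, and faster when $k$ is small. The results are asymptotic. The constants grow at least exponentially with $m$, and we have not implemented the algorithms.

It remains open whether the term $d\log\log d$ can be removed for all $n$, and whether Theorem 1(a) holds with polynomial dependence on $m$.

## References

1. Afshani, P., Chan, T.M.: Optimal halfspace range reporting in three dimensions. In: SODA (2009)
2. Agarwal, P.K., Matoušek, J.: Dynamic half-space range reporting and its applications. Algorithmica 13, 325–345 (1995)
3. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. In: NIPS (2012)
4. Batcher, K.E.: Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference (1968)
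5. Beck, A., Refael, Y.: Sparse regularization via bidualization. Journal of Global Optimization 82 (2022)
6. Brucker, P.: An $O(n)$ algorithm for quadratic knapsack problems. Operations Research Letters 3, 163–166 (1984)
7. Chan, T.M.: Random sampling, halfspace range reporting, and construction of $(\le k)$-levels in three dimensions. SIAM Journal on Computing 30 (2000)
8. Condat, L.: Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356 (2026)
9. Cslovjecsek, J., Eisenbrand, F., Hunkenschröder, C., Rohwedder, L., Weismantel, R.: Block-structured integer and linear programming in strongly polynomial and near linear time. In: SODA (2021)
10. Eriksson, A., Pham, T.T., Chin, T.-J., Reid, I.: The $k$-support norm and convex envelopes of cardinality and rank. In: CVPR (2015)
11. Lai, H., Pan, Y., Lu, C., Tang, Y., Yan, S.: Efficient $k$-support matrix pursuit. In: ECCV, LNCS 8690, 617–631 (2014)
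12. Liu, J., Lodi, A., Shafiee, S.: GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306 (2026)
13. Matoušek, J.: Efficient partition trees. Discrete & Computational Geometry 8 (1992)
14. Matoušek, J.: Linear optimization queries. Journal of Algorithms 14 (1993)
15. McDonald, A.M., Pontil, M., Stamos, D.: New perspectives on $k$-support and cluster norms. Journal of Machine Learning Research 17 (2016)
16. Megiddo, N.: Applying parallel computation algorithms in the design of serial algorithms. Journal of the ACM 30 (1983)
17. Megiddo, N.: Linear programming in linear time when the dimension is fixed. Journal of the ACM 31 (1984)
18. Megiddo, N., Tamir, A.: Linear time algorithms for some separable quadratic programming problems. Operations Research Letters 13 (1993)
19. Norton, C.H., Plotkin, S.A., Tardos, É.: Using separation algorithms in fixed dimension. Journal of Algorithms 13 (1992)
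20. Saha, B., Xu, Y., Ye, C.: Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887 (2026)
21. Yi, S., Li, Y.: Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738 (2026)
22. Zemel, E.: An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. Information Processing Letters 18 (1984)

# Supplementary Material

We prove the seven lemmas in order, then Theorem 1, and finally the two propositions.

## A Optimality and Caps

*Proof of Lemma 1.* Let $Y=[y_1,\dots,y_n]$ and $U=B^TY=(u_{ij})$. Every $\theta'$ feasible in (3) satisfies, by (i) and (ii),

$$\sum\theta'_{ij}u_{ij}^2\le\sum\theta_{ij}(u_{ij}^2-\tau^2)+k\tau^2=\sum\theta_{ij}u_{ij}^2=:\Gamma.$$

Take any $W'$, with optimal weights $\theta'$ in (3). Summing the inequalities $\lambda w_{ij}'^2/(2\theta'_{ij})\ge u_{ij}w'_{ij}-\theta'_{ij}u_{ij}^2/(2\lambda)$ gives

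$$\tfrac\lambda2\big(\|W'\|_k^{sp}\big)^2\ge\langle U,W'\rangle-\Gamma/(2\lambda).$$

Also $\frac12\|A-BW'\|_F^2\ge\langle Y,A-BW'\rangle-\frac12\|Y\|_F^2$. So the objective at $W'$ is at least

$$\langle Y,A\rangle-\tfrac12\|Y\|_F^2-\Gamma/(2\lambda).$$

By (iii), $A=Y+BW$, and hence $\langle Y,A\rangle=\|Y\|_F^2+\Gamma/\lambda$. The lower bound thus equals $\frac12\|Y\|_F^2+\Gamma/(2\lambda)$. Using $\theta$ in (3) shows that the objective at $W$ is at most this value. ■

*Proof of Lemma 2.* The vertices of $\Theta_\kappa=\{\theta\in[0,1]^d:|\theta|\le\kappa\}$ are the indicators of the sets of size at most $\kappa$. The function $q_\theta$ is affine in $\theta$ and convex in $y$, so the minimax theorem gives

$$h^\kappa(t)=\max_{\theta\in\Theta_\kappa}\big(\phi(\theta)-t|\theta|\big),\qquad\phi(\theta)=\min_yq_\theta(y,0).$$

Here $\phi$ is continuous and concave. By Danskin's theorem, $z^\kappa(t)$ is the least mass of a maximizer.

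If $z(t)\le\kappa$, some maximizer over the cube lies in $\Theta_\kappa$. Then the two maxima agree, and so do the two least masses.

Let $z(t)>\kappa$. A maximizer over $\Theta_\kappa$ with mass below $\kappa$ would be a local maximizer over the cube, and a global one by concavity. Its mass would be below $z(t)$, which is impossible. So $z^\kappa(t)=\kappa$. ■

*Proof of Lemma 3.* By Lemma 2, column $j$ is unsaturated exactly when $\kappa_j=d$ or $z_j(\tau^2)<\kappa_j$. In both cases $h_j^{\kappa_j}(\tau^2)=h_j(\tau^2)$. This proves the last claim and the claim on variant (a).

Again by Lemma 2, raising caps cannot decrease $Z^{\boldsymbol\kappa}$, so the successive thresholds are nondecreasing. Since $z_j$ is nonincreasing, an unsaturated column stays unsaturated. A column saturated in iteration $i$ therefore has $\kappa_j=2^{i-1}<d$. Hence there are at most $\lceil\log_2d\rceil+1\le\ell$ iterations.

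In each iteration, the caps of the saturated columns sum to at most $Z^{\boldsymbol\kappa}(\tau)\le k$. So $\sum_j\kappa_j$ grows by at most $k$ per iteration. ■

## B The Column Solver and the Threshold

*Proof of Lemma 4.* We use downward induction on $r$. For $r=m$, line 2 always applies and there is no recursion. Fix $(\tau,x)$ and let $F=\{y:Ey=x\}$. The answers in line 2 are correct because $g\cdot y=\nu\cdot x$ on $F$.

*Lines 3–5.* Put $s_0=-\alpha(\tau)$ and

$$G(s)=\min\{f^\kappa(y,\tau^2):y\in F,\ g\cdot y=s\}.$$

This function is finite and convex on $\mathbb R$, and its unique minimizer is $g\cdot y^*$. By induction, $G(s_0\pm\delta)=p_\pm(\tau,x,s_0\pm\delta)$ for all small $\delta>0$. By continuity this also holds at $\delta=0$.

So $D_+$ and $D_-$ are the right and left derivatives of $G$ at $s_0$. They are given by affine expressions in $(\tau,x)$, so they can be probed. If $D_+<0$ then $g\cdot y^*>s_0$, and if $D_->0$ then $g\cdot y^*<s_0$. Thus line 5 answers correctly.

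*Line 6.* Now $D_-\le0\le D_+$, so $g\cdot y^*=s_0$ and $p_+(\tau,x,s_0)=G(s_0)=f^\kappa(y^*,\tau^2)$. Letting $\delta\downarrow0$ shows that $\eta_+(\tau,x,s_0)$ lies in $F$ and has value $G(s_0)$. It therefore equals $y^*$.

Let $\mathcal S=\mathcal S_+\cup\mathcal S_-$, and define $G^{\mathcal S}$ from $f^{\mathcal S}$ as $G$ was defined from $f^\kappa$. We have $G^{\mathcal S_\pm}\le G^{\mathcal S}\le G$, and by induction equality holds at $s_0\pm\delta$ for small $\delta>0$. Hence $G^{\mathcal S}=G$ near $s_0$. So $s_0$ is a local, and thus global, minimizer of the convex function $G^{\mathcal S}$. This gives the last equality in (6).

*Line 7.* If this line is reached, every probe of the evaluator was either constant on $F$ or nonzero at $y^*$. All points of $F$ near $y^*$ produce the same answers, and hence the same set $S$. Therefore $q_S(\cdot,\tau^2)=f^\kappa(\cdot,\tau^2)$ on a neighborhood of $y^*$ in $F$.

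It follows that $y^*$ is the minimizer of the strongly convex quadratic $q_S(\cdot,\tau^2)$ on $F$. A linear system of constant size gives this minimizer as an affine function of $x$. Substituting it gives a polynomial of degree at most two in $(\tau,x)$, and (6) holds with $\mathcal S=\{S\}$.

*Cost.* The family at most doubles at each level. The probe counts satisfy $Q_m\le Q$ and $Q_r\le Q(2Q_{r+1}+2)$. The times satisfy $T^{(m)}=O(T)$ and $T^{(r)}=O(T+QT^{(r+1)})$. The stated bounds follow. ■

*Proof of Lemma 5.* Write $Z=Z^{\boldsymbol\kappa}$.

*Correctness.* We have $Z(\tau_0)\le k$ exactly when $\tau^{\boldsymbol\kappa}\le\tau_0$, so $lo\le\tau^{\boldsymbol\kappa}\le hi$ throughout. When the loop ends, $Z(\tau)=-p'(\tau)/(2\tau)$ on $(lo,hi)$. The set in the output line is therefore $(lo,hi)\cap[\tau^{\boldsymbol\kappa},\infty)$. Its infimum is $\tau^{\boldsymbol\kappa}$ unless it is empty, in which case $\tau^{\boldsymbol\kappa}=hi$. Since $p'$ is affine, this step takes constant time.

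*Time.* Consider a round in which the waiting solvers have total weight $\omega$. Weighted medians take linear time, so by Lemma 4 the round costs $O(Q^m\omega)$, apart from advancing the suspended runs.

Whichever endpoint moves, roots of total weight at least $\omega/2$ leave the open interval, and their probes are answered. Each solver makes $O(Q^{m+1})$ probes. So the sum of $\omega$ over all rounds is $O(Q^{m+1}\sum_jT_j)$. The suspended runs cost $O(Q^m\sum_jT_j)$ altogether, and the time bound follows.

*Recovery.* Let $\tau=\tau^{\boldsymbol\kappa}$ and $t=\tau^2$. Run solver $j$ just above $\tau$ and, if $\tau>0$, just below $\tau$. Let $\mathcal S_j$ be the union of the returned families, and let $y_j$ be the value at $\tau$ of the affine map from the first run.

By (6) and continuity, $h_j^{\mathcal S_j}=h_j^{\kappa_j}$ on a neighborhood of $t$, or on some $[0,\delta)$ if $t=0$. Continuity also gives $f_j^{\kappa_j}(y_j,t)=h_j^{\kappa_j}(t)$. Since $f_j^{\mathcal S_j}\le f_j^{\kappa_j}$, the hypothesis of the lemma yields

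$$f_j^{\mathcal S_j}(y_j,t)=h_j^{\mathcal S_j}(t)=h_j(t). \tag{8}$$

We next choose masses $\zeta_j$. Let $z_j^+=z_j^{\kappa_j}(t)$, which is given by (7).

- If $\tau=0$, put $\zeta_j=z_j^+$. Then $\sum_j\zeta_j\le k$.
- If $\tau>0$, the second run similarly gives $z_j^-$, the negative of the left derivative of $h_j^{\kappa_j}$ at $t$. Since $Z>k$ to the left of $\tau$, we have $\sum_jz_j^+\le k\le\sum_jz_j^-$. One greedy pass finds $\zeta_j\in[z_j^+,z_j^-]$ with $\sum_j\zeta_j=k$.

In both cases $-\zeta_j\in\partial h_j^{\mathcal S_j}(t)$. By (8), for all $(y,t')$,

$$f_j^{\mathcal S_j}(y,t')\ge h_j^{\mathcal S_j}(t')\ge f_j^{\mathcal S_j}(y_j,t)-\zeta_j(t'-t).$$

So $(0,-\zeta_j)$ is a subgradient of $f_j^{\mathcal S_j}$ at $(y_j,t)$. It is therefore a convex combination of the gradients of those $q_S$, $S\in\mathcal S_j$, that attain the maximum there. As $|\mathcal S_j|\le2^{m+1}$, the coefficients can be found in constant time.

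Let $\theta_j$ be the same combination of the indicators. Then

$$|\theta_j|=\zeta_j,\qquad\nabla_yq_{\theta_j}(y_j,t)=0,\qquad q_{\theta_j}(y_j,t)=h_j(t).$$

The first two identities give (ii) and (iii).

For (i), let $\hat y$ minimize $f_j(\cdot,t)$. Then $q_{\theta_j}(\hat y,t)\le f_j(\hat y,t)=h_j(t)=q_{\theta_j}(y_j,t)$. Since $y_j$ is the unique minimizer of $q_{\theta_j}(\cdot,t)$, we get $\hat y=y_j$ and $q_{\theta_j}(y_j,t)=f_j(y_j,t)$. This reads

$$\sum_i\theta_{ij}\big((b_i\cdot y_j)^2-t\big)=\sum_i\max\{0,(b_i\cdot y_j)^2-t\},$$

which forces (i). ■

## C Construction of the Evaluators

*Proof of Lemma 6.* Represent atom $i$ by the point $(b_i,i)\in\mathbb R^{m+1}$, so that all points are distinct.

Apply Fact 2 with $N/s$ close to a large constant. We obtain a constant $C$ such that any $N>C$ points can be split, in $O(N)$ time, into at most $C$ classes for which the simplices crossed by any one hyperplane belong to classes of total size at most $N/2$. Intersect each simplex with an open box containing all the points. The resulting *cell* is a relatively open polytope with $O(1)$ vertices.

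Split recursively, stopping at classes of at most $C$ points or at depth $J=\lceil(4m+2)\log_2\ell\rceil$. Each node stores the number of its atoms and their sum $\sum b_ib_i^T$. The tree has $O(C^J)=\ell^{O(1)}$ nodes and is built in $O(dJ)$ time.

The evaluator returns $S=\{i:|b_i\cdot y|>\tau\}$. Since $\tau>0$, this is the disjoint union of $\{i:b_i\cdot y>\tau\}$ and $\{i:-b_i\cdot y>\tau\}$. We describe the search for the first set. The second is symmetric.

Descend level by level, treating the root as crossed. Use Fact 1 once per level to find the signs of $(b,i)\mapsto b\cdot y-\tau$ at the vertices of the cells of all children of crossed nodes. For each child there are three possibilities:

- If positive and negative signs both occur, the child is crossed.
- If a positive sign occurs and no negative one does, the function is positive on the cell, and we accept the whole node.
- If no positive sign occurs, we reject the node.

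Finally, test the individual atoms of all crossed leaves by one more use of Fact 1.

The crossed nodes at depth $e$ hold at most $d/2^e$ atoms, so the last step tests $O(C^J+d/2^J)$ atoms. Hence $Q=O(J\ell)=O(\ell^2)$ and $T=O(\ell^{O(1)}+d/\ell^{4m+2})$. The accepted nodes and atoms describe $S$, give the required sums, and can be expanded in $O(d)$ time. ■

*Proof of Lemma 7.* Let $R_0$ be the multiset of the $2d$ signed atoms $\pm b_i$. For $0\le e<J=\lceil2\ell\rceil$, form $R_{e+1}$ by keeping each element of $R_e$ independently with probability $1/2$. Build a reporting structure for each $R_e$.

*Good samples.* Call the samples *good* if $R_J=\emptyset$ and

$$|R_e\cap H|\le4|R_{e+1}\cap H|+C\ell \tag{9}$$

for all $e<J$ and all open half-spaces $H$. The first condition fails with probability at most $2d\cdot2^{-J}\le1/(8d)$.

Given $R_e$ and $H$, inequality (9) can fail only if $|R_e\cap H|>C\ell$ and fewer than a quarter of these elements are kept. By Hoeffding's inequality, this has probability at most $\exp(-C\ell/8)$. Half-spaces cut only $O(d^m)$ distinct subsets from $R_0$. For a large constant $C$, a union bound shows that the samples are good with probability at least $1-1/d$.

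*The evaluator.* For $e=J,\dots,0$, we compute a list $U_e$ of $\min\{\kappa,|R_e|\}$ elements $b\in R_e$ with the largest values $b\cdot y$, in nonincreasing order.

We obtain $U_e$ by sorting a set of candidates from $R_e$ that contains such a list. The sort uses Batcher's network [4], which has $O(\ell^2)$ layers, and resolves each layer by Fact 1. All levels together use $Q=O(\ell^4)$ probes.

If $e=J$ or $|R_{e+1}|<\kappa$, all of $R_e$ are candidates. Otherwise let $b^*$ be the last element of $U_{e+1}$, and let $\mathcal K$ be the set of points $y'$ that give the same answers as $y$ to all probes so far. The run so far is identical at each $y'\in\mathcal K$, so by induction $U_{e+1}$ is a correct list for $y'$. Thus

$$(b-b^*)\cdot y'\le0\qquad\text{for all }b\in R_{e+1}\setminus U_{e+1},\ y'\in\mathcal K. \tag{10}$$

Replace each recorded condition $g\cdot y'+\alpha>0$, $=0$ or $<0$ by $g\cdot v+\alpha v_0\ge0$, $=0$ or $\le0$, respectively, and add $v_0\ge0$. This defines an explicit cone $\tilde{\mathcal K}\subset\mathbb R^{m+1}$ that contains $(y,1)$.

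For $(v,v_0)\in\tilde{\mathcal K}$ and $\delta>0$, the point $(v+\delta y)/(v_0+\delta)$ lies in $\mathcal K$. Multiplying (10) by $v_0+\delta$ and letting $\delta\downarrow0$ shows that (10) also holds with $v$ in place of $y'$.

The cone is generated by the $O(Q^{m+1})$ vertices of $\tilde{\mathcal K}\cap[-1,1]^{m+1}$, which we enumerate in $O(Q^{m+2})$ time. For each vertex $(v,v_0)$ with $v\ne0$, report the elements of $R_e$ in

$$H_v=\{b:b\cdot v>b^*\cdot v\}.$$

The candidates are $U_{e+1}$ together with all reported elements, each taken once.

If $b\in R_e$ has $(b-b^*)\cdot y>0$, then $(b-b^*)\cdot v>0$ for some generator, so $b$ is reported. Every element that is not a candidate thus has value at most $b^*\cdot y$. The $\kappa$ elements of $U_{e+1}$ have at least this value. So the candidates contain a correct list $U_e$.

One last use of Fact 1 selects the elements of $U_0$ with $b\cdot y>\tau$. Their indices are distinct because $\tau>0$, and they form the output $S$. They correspond to the $\kappa$ largest positive terms $(b_i\cdot y)^2-\tau^2$, or to all positive terms if there are fewer. Hence $q_S(y,\tau^2)=f^\kappa(y,\tau^2)$. The required sums take $O(\kappa)$ time.

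*Time.* Suppose that the samples are good. If $|R_{e+1}|<\kappa$, then (9), applied to a half-space containing $R_0$, gives $|R_e|=O(\kappa+\ell)$. Otherwise (10) shows that $R_{e+1}\cap H_v\subseteq U_{e+1}$, so by (9) each query returns $O(\kappa+\ell)$ elements.

Each of the $O(\ell)$ levels therefore costs $O(Q^{m+2}+Q^{m+1}(\rho+\kappa+\ell)\ell^2)$, and the total is $O((\rho+\kappa)\ell^{O(m)})$. For arbitrary samples, the same estimate holds with $2d$ in place of $\kappa+\ell$. ■

## D The Main Theorem and the Lower Bounds

*Proof of Theorem 1.* Lemmas 3, 5 and 1 show that Algorithm 1 returns a minimizer. By (7), testing saturation takes one run of each column solver, which is within the bound of Lemma 5.

(a) Preprocessing takes $O(d\log\ell)$ time, and the loop runs once. By Lemmas 5 and 6, its cost is

$$O\big(n\,\ell^{4m+2}(\ell^{O(1)}+d/\ell^{4m+2})\big)=O(nd),$$

because every fixed power of $\ell$ is $O(d)$. Listing $O(1)$ sets per column and writing $W$ also take $O(nd)$ time.

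(b) Use Lemma 7 with $T_j=(\rho+\kappa_j)\ell^{O(m)}$. By Lemma 3, there are at most $\ell$ iterations, and $\sum_j\kappa_j\le n+k\ell$. For good samples, Lemma 5 gives a total of $O((n\rho+k)\ell^{O(m)})$ after preprocessing. This includes writing $W$, because $\theta_j$ has $O(\kappa_j)$ nonzero entries. Other samples increase the cost by a factor $O(d)$ and occur with probability at most $1/d$. This proves the general bound.

For $m\le3$, Fact 3 gives $\Pi=d\ell$ and $\rho=\ell$.

For $m\ge4$, put $\rho_0=\max\{1,d/(nd)^{1/(\mu+1)}\}$. For a set of $N\le2d$ points, apply Fact 3 with $\sigma=\max\{N,(N/\rho_0)^\mu\}$, which lies in $[N,N^\mu]$. We may then take $\rho=\rho_0\ell$, and

$$\sigma=O\big(d+(nd)^\gamma\big),\qquad n\rho_0\le n+(nd)^\gamma.$$

Since $\sigma\le(2d)^\mu$, rescaling $\varepsilon$ and increasing $c$ gives the stated bound. ■

*Proof of Proposition 1.* Let $A$ and $B$ have ones in their first rows and zeros elsewhere. The zero matrix is not optimal, since $B^TA\ne0$.

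Suppose that $W\ne0$ has fewer than $k$ nonzero entries. By (3) and the Cauchy–Schwarz inequality, $(\|W\|_k^{sp})^2\ge\|W\|_F^2>\|W\|_1^2/k$.

Let $\bar W$ be the constant matrix with the same sum of entries. Taking all $\theta_{ij}=k/(nd)$ in (3) gives $(\|\bar W\|_k^{sp})^2\le\|W\|_1^2/k$. By convexity, the squared loss at $\bar W$ is no larger than at $W$. So $W$ is not optimal. ■

*Proof of Proposition 2.* Apply the map $x\mapsto(2Mx,\ 2M^2-\|x\|^2)$ to the red points $x_j$ to obtain $a_j$, and to the blue points $x'_i$ to obtain $b_i$. All these vectors have squared norm at most $R=5M^4$, and

$$b_i\cdot a_j=4M^4-2M^2\|x'_i-x_j\|^2+\|x'_i\|^2\|x_j\|^2.$$

These are positive integers, because $\|x'_i-x_j\|^2\le4M$ and $M\ge3$. The last term lies in $[0,M^2]$ and squared distances are integers, so a pair that maximizes $b_i\cdot a_j$ is a closest pair.

Take $k=1$ and $\lambda=3R^2$. The norm is then the entrywise $\ell_1$-norm. Let $W$ be a minimizer and $Y=A-BW$. We have $W\ne0$ since $B^TA\ne0$.

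Optimality gives $B^TY\in\lambda\|W\|_1\,\partial\|W\|_1$. Hence every nonzero entry of $W$ indexes a pair that maximizes $|b_i\cdot y_j|$. Moreover,

$$\lambda\|W\|_1^2=\langle B^TY,W\rangle=\langle B^TA,W\rangle-\|BW\|_F^2\le R\|W\|_1.$$

It follows that $|b_i\cdot y_j-b_i\cdot a_j|\le R\|W\|_1\le R^2/\lambda=1/3$ for all $i,j$. By integrality, a pair that maximizes $|b_i\cdot y_j|$ also maximizes $b_i\cdot a_j$. ■
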